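\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title{Solvability and Stability of Neural Network Interpolation with Fractional and Mixed Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a network with the fractional logistic activation $\sigma(x)=1/(1+e^{-\lambda\sgn(x)|x|^\alpha})$ and thresholds at the sample points can always reproduce the samples. It can, for all nodes and every $\lambda>0$, if and only if $\alpha\le1$. More generally, we prove that $\det[\sigma(x_i-b_j)]>0$ whenever the thresholds $b_j$ interlace the nodes $x_i$ and $\sigma$ is the distribution function of a scale mixture of centered Gaussians. This covers the fractional, mixed, arctangent and softsign activations, for which total positivity fails in general. For $\alpha<1$ and at least three nodes, no other order of nodes and thresholds guarantees a positive determinant. For $\alpha<1$ we also determine, up to a logarithmic factor, the worst-case size of the output weights and of the Lebesgue constant. On equispaced nodes the weights grow polynomially, whereas for the classical logistic function they can be exponentially large. The proofs write the determinant as a sum of products of Pfaffians, and each Pfaffian as an expectation over annihilating Brownian motions.
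\end{abstract}

\tableofcontents

\section{Introduction}

Santos and Sales \cite{SS} proposed neural network operators whose logistic activation contains a fractional power $|x|^\alpha$, $0<\alpha\le1$. Their networks have thresholds at the sample points, but the coefficients are not chosen to match the samples. We ask whether the samples can always be matched, wherever the points lie and however flat the activation is, and how large the coefficients must then be. For even kernels, the first question is the subject of the theorems of Schoenberg \cite{Schoenberg} and Micchelli \cite{Micchelli}, which rest on positive definiteness. That tool is unavailable here, because the symmetric part of the matrix $[\sigma(x_i-x_j)]$ has rank one.

Interpolation by sigmoidal networks is known to be possible if the inner parameters may be chosen freely \cite[Theorem 5.1]{Pinkus}, if the activation is sufficiently steep \cite{LS}, or if it is a ramp fitted to the grid \cite{Costarelli}. For prescribed parameters of arbitrary steepness, the only general method we know is total positivity \cite{SW,Karlin}. It applies to the logistic function and to the error function. It fails for every $\alpha<1$, and also for the arctangent and softsign activations, which are not log-concave. We prove an interpolation theorem of Schoenberg--Whitney type for a convex class that contains all of these functions. We then show that the range $\alpha\le1$ is exact, and that a fractional exponent makes the interpolation problem polynomially conditioned.

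The main step is the positivity of the Pfaffian of $[g(x_j-x_i)]$, where $g=2\sigma-1$. This is classical for $g=\tanh$ \cite{Schur} and $g=\erf$ \cite{deBruijn}. Recently Johnson \cite{Johnson} proved it for kernels that are positive, nonincreasing and convex on $(0,\infty)$, and Ma \cite{Ma} determined the sign for odd integer powers. Neither result covers a continuous sigmoid. Our method comes from the Pfaffian formulas for annihilating particles of Tribe and Zaboronski \cite{TZ}; see also \cite{Sniady}. We use their parity coupling, and the induction on the first collision found in \cite[Lemma 8]{FitzGerald}, with weights attached to the collision times in place of the surviving particles.

\section{Mathematical Background}

The activation printed in \cite{SS} is $(1+q^{A\theta|x|^\alpha})^{-1}$. This function is even, so it cannot have the two different limits at $\pm\infty$ that are stated there, and its associated density has integral $0$ instead of $1$. We restore the sign of $x$ and work with the increasing \emph{fractional activation}
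\begin{equation}
\sigma_{\alpha,\lambda}(x)=\frac{1}{1+\exp(-\lambda\sgn(x)|x|^\alpha)},\qquad \alpha>0,\quad \lambda=|A\theta\log q|>0.
\end{equation}
Then $W(x)=\frac12(\sigma_{\alpha,\lambda}(x+1)-\sigma_{\alpha,\lambda}(x-1))$ is a probability density, and the operator $\sum_k f(k/n)W(nx-k)$ of \cite{SS} is built from the neurons $\sigma_{\alpha,\lambda n^\alpha}(x-k/n)$. By a \emph{mixed activation} we mean a finite convex combination of functions $\sigma_{\alpha_k,\lambda_k}$ with $0<\alpha_k\le1$. A single term is allowed.

Given nodes $x_1<\dots<x_n$, thresholds $b_1<\dots<b_n$ and data $y\in\mathbb C^n$, we look for a network
\begin{equation}\label{eq:problem}
N(x)=\sum_{j=1}^n c_j\,\sigma(x-b_j)\qquad\text{with}\qquad N(x_i)=y_i,\quad 1\le i\le n.
\end{equation}
This is the system $Mc=y$ with $M=[\sigma(x_i-b_j)]_{i,j=1}^n$. The configuration is \emph{interlacing} if
\begin{equation}\label{eq:interlace}
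b_1\le x_1\le b_2\le x_2\le\dots\le b_n\le x_n .
\end{equation}
In particular, $b_i=x_i$ is allowed. For $\alpha=1$, put $u_i=e^{\lambda x_i}$ and $v_j=e^{\lambda b_j}$. Then $M_{ij}=u_i/(u_i+v_j)$, and Cauchy's determinant formula gives, for every configuration,
\begin{equation}\label{eq:cauchy}
\det M=\frac{\prod_i u_i\,\prod_{i<j}(u_j-u_i)(v_j-v_i)}{\prod_{i,j}(u_i+v_j)}>0 .
\end{equation}

Let $\mathcal G$ be the class of functions $\sigma=(1+g)/2$ with
\begin{equation}\label{eq:class}
g(x)=\int_{[0,\infty)}\erf\Big(\frac{x}{2\sqrt t}\Big)\,d\mu(t),
\end{equation}
where $\mu$ is a probability measure. At $t=0$ the integrand means $\sgn x$, so $g(0)=0$ in all cases. We call $h(t)=\mu([0,t])$ the \emph{profile} of $\sigma$. If $h(0)>0$, then $\sigma$ has a jump at the origin. The following lemma is proved in Appendix~\ref{app:act}.

\begin{lemma}\label{lem:act}
\textup{(a)} Every mixed activation belongs to $\mathcal G$. So do the activations with $g(x)=\frac2\pi\arctan x$, $g(x)=x/(1+|x|)$ and $g(x)=x/\sqrt{1+x^2}$.

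\textup{(b)} Suppose that all exponents of a mixed activation are at most $\alpha<1$, and put $\kappa=\frac13(1-\alpha)^{3/2}$. Then, for $r>0$ and $0<\varepsilon\le1$,
\begin{equation}
g(\varepsilon r)\ge\varepsilon^\alpha g(r),\qquad h(r^2/4)\ge\kappa\, g(r).
\end{equation}
\end{lemma}

Let $g$ be any odd function and $S=(s_1\le\dots\le s_p)$ a sorted list of real numbers. Put $G_S=[g(s_l-s_k)]_{k,l=1}^p$ and
\begin{equation}
P(S)=\Pf G_S\quad(p\text{ even}),\qquad
P(S)=\Pf\begin{pmatrix}G_S&\mathbf 1\\-\mathbf 1^{T}&0\end{pmatrix}\quad(p\text{ odd}),
\end{equation}
where $\mathbf 1$ is a column of ones. Thus $P(S)=1$ for $p\le1$, and $P(S)=0$ if $S$ has a repeated entry. For a sorted list $Z$ define
\begin{equation}
Q(Z)=2^{-|Z|}\sum_{S\subseteq Z}P(S)\,P(S^c).
\end{equation}
The sum runs over all $2^{|Z|}$ sets of positions in $Z$, and $S^c$ is the complementary sublist. We write $Z+z$ and $Z-z$ for the sorted lists obtained by inserting or deleting one copy of $z$.

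\begin{lemma}\label{lem:det}
Let $g$ be odd and $\sigma=(1+g)/2$. Let $x_1,\dots,x_n,b_1,\dots,b_n$ be arbitrary real numbers, and let $Z$ be their sorted list. Then
\begin{equation}
\det[\sigma(x_i-b_j)]=4^{-n}\sum_{S\subseteq Z}\pm P(S)\,P(S^c)
\end{equation}
for suitable signs. If \eqref{eq:interlace} holds, all the signs are $+$.
\end{lemma}

Finally, let $T_x$ be the first meeting time of two independent standard Brownian motions started at distance $x\ge0$. By the reflection principle and Fubini's theorem, for $\sigma\in\mathcal G$ and $x>0$,
\begin{equation}\label{eq:T}
\mathbb P(T_x\ge t)=\erf\Big(\frac{x}{2\sqrt t}\Big),\qquad g(x)=\mathbb E\,h(T_x).
\end{equation}
In the \emph{annihilating system} started from a finite set $S\subset\mathbb R$, particles move as independent standard Brownian motions, and two particles disappear when they meet. Almost surely there are exactly $\lfloor|S|/2\rfloor$ annihilations, at times $\tau_1<\tau_2<\cdots$. We set $\tau_k=\infty$ for larger $k$, and $h(\infty)=1$.

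\begin{lemma}\label{lem:brown}
For $\sigma\in\mathcal G$ and every finite set $S\subset\mathbb R$,
\begin{equation}
P(S)=\mathbb E\prod_{k\ge1}h(\tau_k).
\end{equation}
\end{lemma}

Lemmas \ref{lem:det} and \ref{lem:brown} are proved in Appendix~\ref{app:proofs}.

\section{Main Results}

\subsection{Positivity of the Pfaffians}

\begin{theorem}[Pfaffian Inequalities]\label{thm:pf}
Let $\sigma\in\mathcal G$, let $S\subset\mathbb R$ be a finite set, and let $z\notin S$. Then
\begin{equation}
P(S)>0\qquad\text{and}\qquad h(0)\,P(S)\le P(S+z)\le P(S).
\end{equation}
Consequently, for every sorted list $Z$ and every $z\in\mathbb R$,
\begin{align}
Q(Z+z)&\le Q(Z),\label{eq:Qup}\\
Q(Z+z)&\ge\tfrac12h(0)\,Q(Z)\quad\text{if $z$ occurs at most once in $Z$}.\label{eq:Qlow}
\end{align}
\end{theorem}

\begin{proof}
Choose $t_0$ with $h(t_0)>0$. With positive probability no two particles meet before time $t_0$. Since $h$ is nonnegative and nondecreasing, Lemma~\ref{lem:brown} gives $P(S)>0$.

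Next, start \emph{coalescing} Brownian motions from the points of $S'=S+z$. These paths move independently until they meet, and move together afterwards. At time $t$ they partition $S'$ into clusters $C$. The clusters that contain an odd number of points of $S$ form an annihilating system started from $S$, because two odd clusters merge into an even one, while a merger with an even cluster preserves parity (see \cite[Section 2.1]{TZ}). The same holds for $S'$. The numbers of annihilations up to time $t$ in the two systems are
\begin{equation}
K_t=\sum_C\Big\lfloor\frac{|C\cap S|}{2}\Big\rfloor,\qquad K'_t=\sum_C\Big\lfloor\frac{|C|}{2}\Big\rfloor .
\end{equation}
Only the cluster containing $z$ contributes differently, so $K_t\le K_t'\le K_t+1$. The annihilation times therefore satisfy $\tau'_k\le\tau_k\le\tau'_{k+1}$ for all $k$. It follows that
\begin{equation}
h(0)\prod_k h(\tau_k)\le h(\tau_1')\prod_k h(\tau'_{k+1})=\prod_k h(\tau_k')\le\prod_k h(\tau_k).
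\end{equation}
Taking expectations gives the bounds for $P(S+z)$.

For the last two statements, write
\begin{equation}
Q(Z+z)=2^{-|Z|}\sum_{S\subseteq Z}\tfrac12\big[P(S+z)P(S^c)+P(S)P(S^c+z)\big].
\end{equation}
Since $P$ vanishes on lists with a repeated entry, both products in the bracket lie between $0$ and $P(S)P(S^c)$. This proves \eqref{eq:Qup}. If $z$ occurs at most once in $Z$, then one of $S$, $S^c$ does not contain $z$. The corresponding product is at least $h(0)P(S)P(S^c)$, which proves \eqref{eq:Qlow}.
\end{proof}

\subsection{Interpolation with Interlacing Thresholds}

\begin{theorem}[Interpolation Theorem]\label{thm:main}
Let $\sigma\in\mathcal G$. For every interlacing configuration, $\det M>0$. Hence problem \eqref{eq:problem} has exactly one solution for all data. In particular, this holds for $\sigma_{\alpha,\lambda}$ with $0<\alpha\le1$ and any $\lambda>0$, and for every mixed activation.
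\end{theorem}

\begin{proof}
Let $X$ be the set of nodes, $B$ the set of thresholds, and $Z$ their merged list. By Lemma~\ref{lem:det}, $\det M=Q(Z)$. By Theorem~\ref{thm:pf}, every term of $Q(Z)$ is nonnegative. Keeping only the term in which $S$ consists of the thresholds, we get
\begin{equation}\label{eq:detQ}
\det M=Q(Z)\ge4^{-n}P(B)\,P(X)>0 .
\end{equation}
\end{proof}

The same two ingredients show that, for $\sigma\in\mathcal G$ and arbitrary real numbers $x_i,b_j$ with sorted list $Z$,
\begin{equation}\label{eq:dominate}
\big|\det[\sigma(x_i-b_j)]\big|\le Q(Z).
\end{equation}
Thus, among all ways of dividing $2n$ points into $n$ nodes and $n$ thresholds, the interlacing one gives the largest determinant.

\subsection{Sharpness of the Hypotheses}

\begin{theorem}[Sharpness of the Exponent and of the Order]\label{thm:sharp}
Let $\sigma=\sigma_{\alpha,\lambda}$ with $\lambda>0$.

\textup{(a)} If $\alpha>1$, there is $d>0$ such that $M$ is singular when the nodes and the thresholds are both $0,d,2d$.

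\textup{(b)} Let $0<\alpha<1$ and $n\ge3$. Every strict order of $n$ nodes and $n$ thresholds other than $b_1<x_1<\dots<b_n<x_n$ is realized by a configuration with $\det M<0$. For this configuration, $M$ becomes singular when $\alpha$ is replaced by a suitable exponent in $(\alpha,1)$.
\end{theorem}

\begin{proof}
(a) In Lemma~\ref{lem:det}, a nonzero term must have one copy of each point in $S$. There are eight such sets, so $\det M=\frac18(2g(d)-g(2d))^2$. As $d\to0$ we have $2g(d)-g(2d)\sim\frac\lambda2(2-2^\alpha)d^\alpha<0$. As $d\to\infty$ this quantity tends to $1$. Hence it has a zero.

(b) The last sentence follows from the preceding one, from \eqref{eq:cauchy}, and from continuity in the exponent.

Record a strict order as a word in the letters $\mathsf b$ and $\mathsf x$, and put $w_n=(\mathsf{bx})^n$. A \emph{triple} will mean three consecutive letters that are not all equal. \emph{Contracting} a triple replaces it by its majority letter, which amounts to deleting two adjacent unequal letters. A triple is \emph{proper} if it starts at an odd position and has majority $\mathsf b$, or starts at an even position and has majority $\mathsf x$.

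Let $w'$ be obtained from $w$ by contracting the triple that starts at position $p$. Take a realization of $w'$ with matrix $M'$, in which the contracted letter lies at $z$. Realize $w$ by placing the triple at $z,z+\varepsilon,z+2\varepsilon$. We claim that, as $\varepsilon\to0$,
\begin{equation}\label{eq:contract}
\det M=\pm C\varepsilon^\alpha\det M'+o(\varepsilon^\alpha),\qquad C>0,
\end{equation}
with the sign $+$ exactly when the triple is proper.

Suppose first that the triple consists of $b_j$, $b_{j+1}$ and $x_i$ in some order. Counting the letters before it gives $p=i+j-1$. Subtract column $j+1$ from column $j$. Since $\sigma(x)=\frac12+\frac\lambda4\sgn(x)|x|^\alpha+O(|x|^{3\alpha})$, the new entry in row $i$ is $(C+o(1))\varepsilon^\alpha$ with $C>0$. The other entries of that column are $O(\varepsilon)$, because $\sigma$ is smooth away from $0$. Expansion along the column gives \eqref{eq:contract} with sign $(-1)^{i+j}=(-1)^{p+1}$. If the triple consists of $x_i$, $x_{i+1}$ and $b_j$, subtract row $i$ from row $i+1$. The same argument gives the sign $(-1)^{i+1+j}=(-1)^p$. This proves the claim.

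For $n=1$ the determinant is positive, so by \eqref{eq:contract} and induction every word has a nonsingular realization. Call a word \emph{good} if $\det M\ge0$ for all of its realizations. Then \eqref{eq:contract} shows that all triples of a good word are proper, and that all its contractions are good. The words $\mathsf{bxxb}$, $\mathsf{xxbb}$, $\mathsf{xbxb}$ have an improper triple at position $1$, and $\mathsf{xbbx}$ has one at position $2$. Hence a good word of length four is $w_2$ or $\mathsf{bbxx}$.

Exactly six words contract to $\mathsf{bbxx}$, and none of them is good:
\begin{itemize}
\item $\mathsf{bxbbxx}$, $\mathsf{bbxbxx}$ and $\mathsf{bbbxxx}$ have an improper triple at position $2$;
\item $\mathsf{bbxxbx}$ has an improper triple at position $3$;
\item $\mathsf{xbbbxx}$ and $\mathsf{bbxxxb}$ also contract to $\mathsf{xbbx}$ and $\mathsf{bxxb}$, respectively.
\end{itemize}
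We now show by induction on $n\ge3$ that a good word $w$ of length $2n$ equals $w_n$. It contracts to $w_{n-1}$, by the list above if $n=3$ and by the induction hypothesis otherwise. So $w$ is either $w_n$, or $w_n$ with the letters in two positions $p,p+1$ exchanged. In the second case there is an improper triple at position $p+1$ if $p\le2n-3$, and at position $p-2$ if $p\ge3$. One of these conditions holds, since $n\ge3$. Therefore $w=w_n$.
\end{proof}

\subsection{Stability of the Interpolation Operators}

\begin{theorem}[Stability for Fractional Exponents]\label{thm:stab}
Let $\sigma$ be a mixed activation whose exponents are at most $\alpha<1$. Consider an interlacing configuration in which any two unequal points among the nodes and thresholds are at distance at least $\delta>0$. Put
\begin{equation}
\gamma=g(\delta),\qquad\kappa=\tfrac13(1-\alpha)^{3/2},\qquad L=\Big(2\log\frac{16n}{\kappa\gamma}\Big)^{1/2}.
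\end{equation}
Then the solution of \eqref{eq:problem} satisfies
\begin{equation}\label{eq:stab}
\|c\|_\infty\le\frac{8L^{2\alpha}}{\kappa^2}\,\frac{n}{\gamma^2}\,\|y\|_\infty,
\qquad
\sup_{x\in\mathbb R}|N(x)|\le\frac{16L^{\alpha}}{\kappa}\,\frac{n}{\gamma}\,\|y\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
We compare $\sigma$ with an activation that has a small jump, so that \eqref{eq:Qlow} can be used. Assume $\|y\|_\infty\le1$, and note that $L\ge1$. Put $\eta=\kappa\gamma L^{-\alpha}\in(0,1)$. The function $\tilde h=\max(h,\eta)$ is the profile of an activation $\tilde\sigma\in\mathcal G$ with $\tilde h(0)\ge\eta$. A tilde marks the objects that belong to $\tilde\sigma$.

\emph{Step 1: bounds for $\tilde\sigma$.} Let $Z$ be the merged list of nodes and thresholds. No value occurs in it more than twice. By Cramer's rule, \eqref{eq:detQ}, \eqref{eq:dominate} and two applications of \eqref{eq:Qlow},
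\begin{equation}\label{eq:inv}
\big|(\tilde M^{-1})_{ji}\big|\le\frac{\tilde Q(Z-x_i-b_j)}{\tilde Q(Z)}\le\frac4{\eta^2},
\qquad\text{so}\qquad \|\tilde M^{-1}\|_\infty\le\frac{4n}{\eta^2}.
\end{equation}
Here the matrix norm is the maximal absolute row sum. The cardinal function $\tilde\ell_i(x)=\sum_j\tilde\sigma(x-b_j)(\tilde M^{-1})_{ji}$ equals the determinant of $\tilde M$ with $x_i$ replaced by $x$, divided by $\det\tilde M$. Using also \eqref{eq:Qup}, we obtain for all $x\in\mathbb R$
\begin{equation}\label{eq:card}
|\tilde\ell_i(x)|\le\frac{\tilde Q(Z-x_i+x)}{\tilde Q(Z)}\le\frac{\tilde Q(Z-x_i)}{\tilde Q(Z)}\le\frac2\eta .
\end{equation}

\emph{Step 2: the difference $\tilde\sigma-\sigma$.} Put $r=\delta/L$. Lemma~\ref{lem:act}(b) gives $h(r^2/4)\ge\kappa g(\delta/L)\ge\eta$. Thus $\tilde h-h$ takes values in $[0,\eta]$ and vanishes on $[r^2/4,\infty)$. By \eqref{eq:T} and the inequality $1-\erf s\le e^{-s^2}$ for $s\ge0$,
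\begin{equation}\label{eq:diff}
|\tilde\sigma(x)-\sigma(x)|\le\frac\eta2\,e^{-L^2x^2/\delta^2},\qquad\tilde\sigma(0)=\sigma(0).
\end{equation}
Let $D=\tilde M-M$. A threshold equal to $x_i$ contributes nothing to row $i$ of $D$. The $k$-th threshold strictly to the left or right of $x_i$ is at distance at least $k\delta$. Hence
\begin{equation}
\|D\|_\infty\le\eta\sum_{k\ge1}e^{-L^2k^2}\le2\eta e^{-L^2}.
\end{equation}
Since $L^\alpha\le L\le e^{L^2/2}$, the definition of $L$ yields
\begin{equation}
\|D\tilde M^{-1}\|_\infty\le\frac{8n}{\kappa\gamma}L^\alpha e^{-L^2}\le\frac{8n}{\kappa\gamma}e^{-L^2/2}=\frac12 .
\end{equation}

\emph{Step 3: conclusion.} Put $\tilde y=\tilde Mc$. Then $\tilde y=y+D\tilde M^{-1}\tilde y$, so $\|\tilde y\|_\infty\le2$. By \eqref{eq:inv}, $\|c\|_\infty\le8n/\eta^2$, which is the first bound. Moreover,
\begin{equation}
N(x)=\sum_i\tilde y_i\,\tilde\ell_i(x)-\sum_jc_j\,(\tilde\sigma-\sigma)(x-b_j).
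\end{equation}
By \eqref{eq:card}, \eqref{eq:diff} and the separation of the thresholds,
\begin{equation}
|N(x)|\le\frac{4n}\eta+\frac{8n}{\eta^2}\cdot\eta\sum_{k\ge0}e^{-L^2k^2}\le\frac{16n}{\eta},
\end{equation}
because the last sum is less than $3/2$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}[Optimality of the Stability Estimates]\label{thm:lower}
\textup{(a)} Let $\sigma$ be as in Theorem~\ref{thm:stab}. For every even $n\ge2$ and every $\delta>0$, there are a configuration as in that theorem and data with $\|y\|_\infty=1$ such that
\begin{equation}
\|c\|_\infty\ge\frac n{\gamma^2},\qquad\sup_{x\in\mathbb R}|N(x)|\ge\frac n\gamma .
\end{equation}

\textup{(b)} Let $\sigma=\sigma_{1,\lambda}$, and let $b_i=x_i$ be any $n$ distinct points of $[-a,a]$. Then there are data with $\|y\|_\infty=1$ such that $\|c\|_\infty\ge2(\coth\lambda a)^{2n-2}$.
\end{theorem}

\begin{proof}
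(a) Take $x_{2k-1}=kR$ and $x_{2k}=kR+\delta$ for $1\le k\le n/2$, with $b_i=x_i$ and $y_i=(-1)^i$. As $R\to\infty$, $M$ tends to a block lower triangular matrix whose $2\times2$ diagonal blocks have determinant $\gamma^2/4$. So $c$ converges to the solution of the limiting system. With $u_k=\sum_{j\le2k-2}c_j$, this system reads
\begin{equation}
u_k+\tfrac12c_{2k-1}+\tfrac{1-\gamma}2c_{2k}=-1,\qquad
u_k+\tfrac{1+\gamma}2c_{2k-1}+\tfrac12c_{2k}=1 .
\end{equation}
Subtraction gives $c_{2k-1}+c_{2k}=4/\gamma$, so $u_k=4(k-1)/\gamma$. Therefore
\begin{equation}
\sum_jc_j=\frac{2n}\gamma>\frac n\gamma,\qquad|c_{n-1}|=\frac{4n-4-2\gamma}{\gamma^2}>\frac n{\gamma^2}.
\end{equation}
Both strict inequalities persist for large finite $R$, and $N(x)\to\sum_jc_j$ as $x\to\infty$.

(b) Here $g(x)=\tanh(\lambda x/2)$, and \eqref{eq:cauchy} becomes $\det M=2^{-n}\prod_{i<j}g(x_j-x_i)^2$. For $y=(1,0,\dots,0)$, Cramer's rule gives $c_1=2\prod_{j\ge2}g(x_j-x_1)^{-2}$. Finally, $g(x_j-x_1)\le\tanh\lambda a$.
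\end{proof}

\section{Results}

The exponent $\alpha$ separates three regimes. For $\alpha>1$, interpolation with thresholds at the nodes can fail with three equispaced points. For $\alpha=1$ it is always possible, but with $\lambda$ and the interval fixed, bounded data can require exponentially large weights on every set of nodes. For $\alpha<1$ it is always possible and polynomially conditioned. On $n$ equispaced nodes of a fixed interval we have $\gamma\asymp n^{-\alpha}$, and Theorem~\ref{thm:stab} gives
\begin{equation}
\|c\|_\infty=O\big(n^{1+2\alpha}(\log n)^\alpha\big)\,\|y\|_\infty .
\end{equation}

For $\sigma_{\alpha,\lambda}$ with fixed $\alpha<1$ and $\lambda$, even $n$, and separation $\delta\le1$, Theorems \ref{thm:stab} and \ref{thm:lower} identify the worst case over all interlacing configurations. Up to a power of $\log(n/\delta)$, the largest weight has order $n\delta^{-2\alpha}$ and the Lebesgue constant on $\mathbb R$ has order $n\delta^{-\alpha}$.

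The theorems also apply to scattered points $p_1,\dots,p_n\in\mathbb R^d$. For $\sigma\in\mathcal G$, the matrix $[\sigma(w\cdot(p_i-p_j))]$ is invertible for every weight vector $w$ for which the numbers $w\cdot p_i$ are distinct.

\section{Conclusions}

The range $0<\alpha\le1$ adopted in \cite{SS} is exactly the range in which fractional networks with thresholds at the sample points can interpolate arbitrary data on arbitrary nodes. Solvability follows from a representation of the activation as a Gaussian scale mixture. It therefore survives mixing, and it extends to standard sigmoids that are not totally positive.

We have not determined whether the logarithmic factors in \eqref{eq:stab} can be removed. Our estimates concern solvability and stability, and they do not by themselves imply convergence of the interpolants as the nodes become dense.

\section*{Symbols and Notation}

\begin{center}
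\begin{tabular}{c l}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$\sigma_{\alpha,\lambda}$ & Fractional activation with exponent $\alpha$ and steepness $\lambda$\\
$g$ & The odd function $2\sigma-1$\\
$\mathcal G$, $h$ & Gaussian scale mixtures and their profiles\\
$x_i$, $b_j$, $c_j$ & Nodes, thresholds and output weights\\
$M$, $N$ & Interpolation matrix and interpolating network\\
$P(S)$ & Pfaffian of the list $S$, bordered if $|S|$ is odd\\
$Q(Z)$ & Average of $P(S)P(S^c)$ over the sublists of $Z$\\
$T_x$, $\tau_k$ & Meeting time of two particles; $k$-th annihilation time\\
$\delta$, $\gamma$ & Separation distance and the value $g(\delta)$\\
\hline
\end{tabular}
\end{center}

\appendix

\section{Further Properties of Fractional Activation Functions}\label{app:act}

\subsection{Representation as a Gaussian Mixture}

For the classical logistic function this representation is known \cite{AM}. We use the following standard facts \cite{SSV}. A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. Such functions are closed under products, finite pointwise limits, and the substitution $u\mapsto u^\beta$ with $0<\beta\le1$.

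\begin{proof}[Proof of Lemma~\ref{lem:act}(a)]
Let $g$ be odd, continuous, and smooth on $(0,\infty)$, with $g(\infty)=1$. Suppose that $u\mapsto g'(\sqrt u)$ is completely monotone. Then $g'(x)=\int e^{-sx^2}d\nu(s)$ for $x>0$, and $\nu(\{0\})=0$ because $g'$ is integrable. Substituting $s=1/(4t)$ and absorbing a positive factor into the measure gives
\begin{equation}\label{eq:deriv}
g'(x)=\int_{(0,\infty)}\frac{e^{-x^2/(4t)}}{\sqrt{\pi t}}\,d\mu(t).
\end{equation}
Integration from $0$ to $x$ yields \eqref{eq:class}. Letting $x\to\infty$ shows that $\mu$ is a probability measure.

For $\sigma_{\alpha,\lambda}$ we have $g(x)=\tanh(\lambda x^\alpha/2)$ when $x>0$. The product formula for $\cosh$ gives
\begin{equation}
g'(\sqrt u)=\frac{\lambda\alpha}2\,u^{-(1-\alpha)/2}\prod_{k\ge1}\Big(1+\frac{\lambda^2u^\alpha}{(2k-1)^2\pi^2}\Big)^{-2}.
\end{equation}
For $0<\alpha\le1$ every factor is completely monotone, so $\sigma_{\alpha,\lambda}\in\mathcal G$. The class $\mathcal G$ is convex, so it contains all mixed activations. In the three remaining examples, $g'(\sqrt u)$ equals $\frac2\pi(1+u)^{-1}$, $(1+\sqrt u)^{-2}$ and $(1+u)^{-3/2}$. These are completely monotone.
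\end{proof}

\subsection{Lower Bound for the Profile}

\begin{proof}[Proof of Lemma~\ref{lem:act}(b)]
The inequality $s/\cosh^2s\le\tanh s$ for $s\ge0$, applied to each term of the mixture, gives $xg'(x)\le\alpha g(x)$ for $x>0$. Hence $g(x)/x^\alpha$ is nonincreasing, which is the first claim.

Put $\psi(s)=\erf s-s\erf's$. By \eqref{eq:class} and \eqref{eq:deriv},
\begin{equation}\label{eq:psi}
(1-\alpha)g(x)\le g(x)-xg'(x)=\int\psi\Big(\frac x{2\sqrt t}\Big)\,d\mu(t).
\end{equation}
For $s\ge0$ we have $\psi(s)\le1$ and $\psi'(s)=\frac4{\sqrt\pi}s^2e^{-s^2}$, so $\psi(s)\le\frac4{3\sqrt\pi}s^3$. Since $\frac4{3\sqrt\pi}<0.76<\erf1$ and $\erf$ is concave on $[0,1]$, it follows that $\psi(\varepsilon s)\le\varepsilon^3\erf s$ for $0\le s\le1$. Take $x=\varepsilon r$ in \eqref{eq:psi} and split the integral at $t=r^2/4$. Using $g(\varepsilon r)\ge\varepsilon g(r)$, we obtain
\begin{equation}
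(1-\alpha)\,\varepsilon\,g(r)\le h(r^2/4)+\varepsilon^3g(r).
\end{equation}
The choice $\varepsilon=\frac12\sqrt{1-\alpha}$ gives $h(r^2/4)\ge\frac38(1-\alpha)^{3/2}g(r)\ge\kappa g(r)$.
\end{proof}

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of the Determinant Identity}

Lemma~\ref{lem:det} is a variant of the classical expansion of the Pfaffian of a sum \cite{Stembridge}. We give a direct proof in order to fix the signs.

\begin{proof}
Write $Z=(z_1\le\dots\le z_{2n})$, each position being assigned to one node or one threshold. If \eqref{eq:interlace} holds, assign position $2j-1$ to $b_j$ and position $2j$ to $x_j$. Let $\chi_k=1$ at the positions of thresholds and $\chi_k=-1$ at those of nodes.

We work in the exterior algebra with generators $e_1,\dots,e_{2n}$. For a set $S$ of positions, $e_S$ is the product of its generators in increasing order, and $\chi_S=\prod_{k\in S}\chi_k$. Put
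\begin{equation}
v=\sum_ke_k,\qquad\Omega=\sum_{k<l}g(z_l-z_k)\,e_ke_l .
\end{equation}
Let $v'$ and $\Omega'$ be their images under $e_k\mapsto\chi_ke_k$. The definition of the Pfaffian, and its expansion along the last column when $|S|$ is odd, give
\begin{equation}\label{eq:F}
\begin{aligned}
F&:=(1+v)\exp\Omega=\sum_SP(S)\,e_S,\\
F'&:=(1+v')\exp(-\Omega')=\sum_S(-1)^{\lfloor|S|/2\rfloor}\chi_SP(S)\,e_S .
\end{aligned}
\end{equation}
We compute the part of $F'F$ of degree $2n$ in two ways.

Let $\beta_j$ and $\xi_i$ be the generators assigned to $b_j$ and $x_i$. Since $g$ is odd,
\begin{equation}
v'v=2\sum_{i,j}\beta_j\xi_i,\qquad\Omega-\Omega'=2\sum_{i,j}g(x_i-b_j)\,\beta_j\xi_i .
\end{equation}
Elements of even degree are central, and $(v'v)^2=0$. So the even part of $F'F$ is
\begin{equation}
(1+v'v)\exp(\Omega-\Omega')=\exp\Big(4\sum_{i,j}\sigma(x_i-b_j)\,\beta_j\xi_i\Big).
\end{equation}
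Its part of degree $2n$ is $4^n\det[\sigma(x_i-b_j)]\,\beta_1\xi_1\cdots\beta_n\xi_n$. By \eqref{eq:F}, the same part equals
\begin{equation}
\sum_S(-1)^{\lfloor|S|/2\rfloor}\chi_S\,P(S)P(S^c)\,e_Se_{S^c}.
\end{equation}
This proves the identity up to the signs.

In the interlacing case, $\beta_1\xi_1\cdots\beta_n\xi_n=e_1\cdots e_{2n}$. Let $p=|S|$ and $m=\sum_{k\in S}k$. Then
\begin{equation}
(-1)^{\lfloor p/2\rfloor}=(-1)^{p(p-1)/2},\qquad\chi_S=(-1)^{m-p},\qquad e_Se_{S^c}=(-1)^{m-p(p+1)/2}e_1\cdots e_{2n}.
\end{equation}
The three exponents on the right add up to $2m-2p$, so every sign is $+$.
\end{proof}

\subsection{Proof of the Brownian Representation}

The following proof of Lemma~\ref{lem:brown} adapts those of \cite[Theorem 3]{TZ} and \cite[Lemma 8]{FitzGerald}.

\begin{proof}
Let $S=\{s_1<\dots<s_p\}$. Throughout, a Pfaffian of odd order is understood to be bordered by ones, as in the definition of $P$. For any bounded Borel function $h$ on $[0,\infty)$, let $P_h(S)$ be the Pfaffian with entries $\mathbb E\,h(T_{s_l-s_k})$ above the diagonal. By \eqref{eq:T}, it suffices to prove that
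\begin{equation}\label{eq:general}
P_h(S)=\mathbb E\prod_{k=1}^{\lfloor p/2\rfloor}h(\tau_k)
\end{equation}
for all such $h$. We use induction on $p$. For $p\le1$ both sides equal $1$.

Let $p\ge2$. Let $Y_1,\dots,Y_p$ be independent Brownian motions started at $s_1,\dots,s_p$, and let $T_{kl}$ be the first meeting time of $Y_k$ and $Y_l$. Let $\Pi$ be the random Pfaffian with entries $h(T_{kl})$ above the diagonal. Each monomial of $\Pi$ involves disjoint pairs of paths, so its factors are independent. Hence $\mathbb E\,\Pi=P_h(S)$.

Let $\tau=\min_{k<l}T_{kl}$, which is almost surely finite. By the strong Markov property, the paths after time $\tau$ are independent Brownian motions conditionally on the past $\mathcal F_\tau$. The same factorization therefore shows that $\mathbb E[\Pi\mid\mathcal F_\tau]$ is the Pfaffian with entries
\begin{equation}
u\big(\tau,Y_l(\tau)-Y_k(\tau)\big),\quad k<l,\qquad\text{where}\quad u(t,x)=\mathbb E\,h(t+T_x).
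\end{equation}
Almost surely exactly one pair $Y_m,Y_{m+1}$ meets at time $\tau$, since Brownian motion does not hit a subspace of codimension two. Rows $m$ and $m+1$ of the matrix then agree outside columns $m$ and $m+1$, and the entry in position $(m,m+1)$ is $u(\tau,0)=h(\tau)$.

Subtract row and column $m+1$ from row and column $m$. This does not change the Pfaffian, and it makes all entries of row $m$ zero except for $h(\tau)$ in position $(m,m+1)$. Expanding along that row gives
\begin{equation}
\mathbb E[\Pi\mid\mathcal F_\tau]=h(\tau)\,P_{h(\tau+\cdot)}(S_\tau),\qquad S_\tau=\{Y_k(\tau):k\ne m,m+1\}.
\end{equation}
In the annihilating system, $\tau$ is the first annihilation time, and after it the system restarts from $S_\tau$. Applying the induction hypothesis to $S_\tau$ and $h(\tau+\cdot)$, and taking expectations, proves \eqref{eq:general}.
\end{proof}

\end{document}
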